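# A Trichotomy for Lifted Planning with Concurrent Actions and Capacitated Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

Counting indistinguishable objects makes planning with concurrent actions tractable when objects only have attributes. We determine what happens when actions also create and remove binary relations, subject to finite per-object capacities and mutual exclusion. We consider discounted relational Markov decision processes with local random effects and Lipschitz dependence on population frequencies. One number decides the worst-case complexity: the largest ratio $\rho$ of links to objects that the constraints allow in a state.

If $\rho<1$, every fixed model can be solved exactly in time polynomial in the number of objects. If $\rho=1$, exact planning can be EXPTIME-complete, but solving worlds with $2^{\mathrm{poly}(1/\varepsilon)}$ objects gives an $\varepsilon$-optimal linear-time policy for all larger worlds. Values can take exponentially many objects to stabilize in this case. If $\rho>1$, approximation can be NP-hard, and the large-population value of a fixed model can be uncomputable. Each lower bound holds for every constraint system in its class.

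## 1 Introduction

A planner that acts on many objects at once faces exponentially many states and actions. Lifting avoids this growth by recording only how many objects of each kind there are. Most planning domains, however, also relate objects to each other: boxes are on trains, blocks are on blocks, and patients are assigned to doctors. Actions change these relations, and capacities keep them sparse.

Consider a town during an epidemic, in which each citizen may keep at most $k$ contacts. Every day, a health authority arranges some contacts, ends others, and sends doctors on visits. For $k=1$, the town consists of singles and couples, which we can count. For $k=2$, it consists of chains and rings, and there are exponentially many non-isomorphic states. For $k=3$, the authority can build an expander. We show that these three towns exhibit all the cases that capacity constraints can produce.

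**Contribution.** Marwitz et al. [15] introduce relational factored MDPs (rfMDPs) and the counting planner Foreplan. They leave open which applicability checks, such as mutual exclusion and capacities, can be supported efficiently. We answer this question for finite per-object constraints on binary relations, in discounted models with local effects and Lipschitz dependence on frequencies (Definition 4).

The table summarizes Theorem 1. The *cutoff* is the number of objects beyond which copying a world changes its normalized value by at most $\varepsilon$. Upper bounds hold for every fixed model. Lower bounds hold for some model over every constraint system in the class.

| Links per object | Exact planning | $\varepsilon$-approximation | Cutoff |
|---|---|---|---|
| $\rho<1$ | polynomial time | linear time | $\mathrm{poly}(1/\varepsilon)$ |
| $\rho=1$ | EXPTIME-complete | linear time | $2^{(1/\varepsilon)^{\Theta(1)}}$ |
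| $\rho>1$ | EXPTIME-complete | NP-hard | no computable bound |

Only the links in a *state* enter $\rho$. Even for $\rho\le1$, a single concurrent action may connect all objects into an expander, so it need not split into small independent parts. Our main tool counts an action twice, once along the present links and once along the links that may exist after the step. Linear equations characterize the pairs of counts that come from an action.

**Related Work.** Boutilier et al. [2] introduce symbolic planning for first-order MDPs. Mausam and Weld [16] study concurrent MDPs with mutual exclusion, and Littman [14] shows that propositional probabilistic planning is EXPTIME-complete. Guestrin et al. [11] generalize plans from small to large relational worlds. Their relations are static, and their guarantee is relative to a class of value functions and a distribution over worlds. Our relations change, and our guarantee is relative to the optimum in every state. Lifted *inference* is polynomial for two logical variables [23], even with counting constraints [13], so it has no threshold at $\rho=1$.

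Mean-field control gives convergence rates for populations without relations [10, 18] and limit theorems for dense controlled interactions [6]. Recent work treats control on sparse graphs that the planner does not change [20, 22].

Several ingredients of our proofs come from elsewhere. Counting colored stars follows Pratt-Hartmann [21]. Our gluing resembles the amalgamation of finite group approximations by Elek and Szabó [9]. Cutting graphs into small components and comparing their multiples comes from property testing [8, 19]. The uncomputability result is a reduction from the theorem of Bowen, Chapman, Lubotzky and Vidick that refutes the Aldous–Lyons conjecture [3, 4].

**Structure.** After the preliminaries, we define capacitated rfMDPs and state the trichotomy. We then give the exact planner, the approximate planner, and the lower bounds. The longer proofs appear in full in the appendix.

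## 2 Preliminaries

### 2.1 Markov Decision Processes

We use finite MDPs with rewards $R(s,a)\in[0,1]$ and a rational discount $\gamma\in(0,1)$. With $s'$ denoting the random successor, let $V_0=0$ and

$$Q_{T+1}(s,a)=(1-\gamma)R(s,a)+\gamma\,\mathbb E\,V_T(s'),\qquad V_{T+1}(s)=\max_aQ_{T+1}(s,a).$$

The limits are $Q^*$ and $V^*$, and $0\le V^*-V_T\le\gamma^T$. A linear program computes $V^*$ in time polynomial in the size of the MDP [7]. A policy $\pi$ is $\varepsilon$-optimal if $Q^*(s,\pi(s))\ge V^*(s)-(1-\gamma)\varepsilon$ holds in every state. We write $\|\cdot\|$ for total variation distance.

### 2.2 Relational States as Graphs

An rfMDP describes states and actions by parameterized random variables (PRVs), such as $Epidemic$, $Sick(X)$ and $Contact(X,Y)$. We allow at most two parameters.

The parameterless state PRVs form the *global value*. The unary PRVs give each object a *label*, which includes its sort. Two distinct objects $x,y$ are *linked* if some binary state atom holds between them. These atoms form the *link type* $\lambda$ of $(x,y)$, and $\bar\lambda$ is the type of $(y,x)$.

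A state is therefore a global value together with a nonempty labeled simple graph. We write $ms$ for $m$ disjoint copies of the graph of $s$, with the same global value.

## 3 Capacitated Relational Factored MDPs

We first define the constraints on states and then the models that respect them.

### 3.1 Capacity Schemas

The *star* of an object $x$ is the vector that counts, for each link type $\lambda$, the objects $y$ for which $(x,y)$ has type $\lambda$.

**Definition 1 (Capacity Schema).** A *capacity schema* $\Gamma$ has finitely many sorts and link types. For each sort, it specifies a finite, nonempty, downward closed set of allowed stars. A graph is *legal* if the star of every object is allowed for its sort.

Subgraphs and disjoint unions of legal graphs are legal.

**Definition 2 (Link Density).** The *link density* $\rho$ of $\Gamma$ is the supremum, over legal graphs, of the number of links divided by the number of objects.

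**Example 1.** If a box is on at most one train and a train carries at most $k$ boxes, then $\rho=k/(k+1)$. If a block is on at most one block and under at most one block, then $\rho=1$. The town with at most $k$ contacts per citizen has $\rho=k/2$.

**Lemma 1.** *Let $\Delta\ge1$ bound the number of links in an allowed star.*

1. *The link density is attained. It is the optimum of a linear program with one variable per sort and allowed star.*
2. *For $\rho<1$, put $\delta=0$ and $K=\lceil 1/(1-\rho)\rceil$. For $\rho=1$, take any $\delta\in(0,1]$ and put $K=\Delta\lceil2/\delta\rceil$. Every legal graph with $n$ objects can be split, in linear time, into components of at most $K$ objects by deleting at most $\delta n$ links.*
3. *If $\rho\ge1$, some cycle is legal. If $\rho>1$, then for every $r$ some legal graph consists of a spanning tree and $r$ extra links.*

The proof is in Appendix A.1.

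### 3.2 Concurrent Actions

An *action* consists of a global action from a finite set and a set of unary and binary action atoms. A *move* is a pair $\omega=(s,a)$ of a legal state and an action. Its *global part* consists of the global value and the global action.

**Definition 3 (View).** Two objects are *partners* in a move if they are linked or share a binary action atom.

The *description* of an object consists of its label and its unary action atoms. The description of an ordered pair of partners consists of their two descriptions, their link type if any, and their binary action atoms.

The *view* of $x$ is its description together with the multiset of descriptions of the pairs $(x,y)$, over all partners $y$. The *frequency* $\theta(\omega)$ is the distribution of the view of a uniformly random object.

**Definition 4 (Capacitated rfMDP).** A *capacitated rfMDP*, or *model*, over $\Gamma$ has finitely many PRVs and satisfies the following conditions.

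- **Applicability.** For each global part, there is a finite set of *permitted* views, all with allowed stars. It contains every view that has an allowed star and no action atoms, and it is closed under deleting action atoms. A move is *applicable* if all its views are permitted.
- **Local effects.** The next global value, the next label of each object, and the next link between each two partners are drawn independently. The law of the global value depends only on the global part and $\theta$. The law of a label depends in addition on the object's view. The law of a link depends in addition on the pair's description, consistently under reversal. Non-partners stay unlinked. All successors of applicable moves are legal.
- **Frequencies.** The reward is a function of the global part and $\theta$. The reward and all laws are $L$-Lipschitz in $\theta$. At rational $\theta$, they are rational and computable in polynomial time.

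Averages of local rewards are linear in $\theta$, so they are covered.

**Example 2.** In the town, $Meet(X,Y)$ creates a contact with some probability, and $Separate(X,Y)$ ends one. The present and proposed contacts of a citizen must not exceed $k$. The action $Visit(X,Y)$ lets a doctor see up to ten patients and creates no link. Falling sick depends on sick contacts, on visits, and on $Epidemic$. In turn, $Epidemic$ depends on the fraction of sick citizens.

From now on, the model is fixed, and $\Delta$ also bounds the number of partners in a permitted view. Constants in $O(\cdot)$ and degrees of polynomials depend only on the model.

### 3.3 The Trichotomy

**Definition 5 (Cutoff).** The *cutoff* $N(\varepsilon)$ is the least $N$ such that $|V^*(ms)-V^*(s)|\le\varepsilon$ for all $m\ge1$ and all legal states $s$ with at least $N$ objects. It is infinite if no such $N$ exists.

**Theorem 1.** *Let $\Gamma$ be a capacity schema with link density $\rho$.*

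1. *If $\rho<1$, then in every model over $\Gamma$, optimal values and actions are computable in time polynomial in the number $n$ of objects, and $N(\varepsilon)\le\mathrm{poly}(1/\varepsilon)$.*
2. *If $\rho=1$, then every model over $\Gamma$ has $N(\varepsilon)\le2^{\mathrm{poly}(1/\varepsilon)}$. Some model has $N(\varepsilon)\ge2^{\Omega(\varepsilon^{-1/4})}$. For some model, deciding $V^*(s)\ge v$, given $s$ and a rational $v$, is EXPTIME-complete.*
3. *If $\rho>1$, both lower bounds of case 2 persist. For some model and some $\varepsilon>0$, approximating $V^*(s)$ within $\varepsilon$ is NP-hard. For some model and some state $s_0$ without links, $\lim_m V^*(ms_0)$ exists and is not a computable real number. This model has no computable bound on its cutoff.*

*In cases 1 and 2, for every model and fixed $\varepsilon>0$, time linear in $n$ suffices to compute $V^*(s)$ within $\varepsilon$ and to compute the action of an $\varepsilon$-optimal stationary policy.*

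Theorems 2 to 8 prove these claims.

## 4 Exact Planning by Counting Pieces

For $\rho<1$, a histogram of components determines a state up to isomorphism. There can still be exponentially many non-isomorphic actions, so we need to compress actions as well.

### 4.1 Obtaining a Compact Action Representation

The *support* of an applicable move is the set of pairs that are linked in the next state with positive probability. By independence, all these pairs can be linked at once. Hence the support is the link graph of a legal state, and Lemma 1 applies to it.

Take an applicable move, a subset $F$ of its links, and a subset $F'$ of its support. Suppose that the components of both have at most $K$ objects, where isolated objects count as components. Color the objects with $\Delta^2+1$ colors so that objects at distance one or two in the partner graph get different colors.

**Definition 6 (Pieces).** The *slot* of an ordered pair of partners consists of its description, both colors, and two flags for membership in $F$ and $F'$. Swapping the two objects gives the *reverse* slot. The *card* of an object lists its color, its description, and its slots.

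A *present piece* is a component of $F$, a *future piece* is a component of $F'$, and a *block* is a component of $F\cap F'$. Each is taken together with the cards of its objects.

For a given global part, we can list the possible types of pieces without reference to a move. A card must show a permitted view, and its slots must lead to distinct colors other than its own. A type of present piece is a connected graph on at most $K$ cards whose edges fill exactly the $F$-flagged slots, each edge joining a slot to its reverse. Types of future pieces use the $F'$-flagged slots in the same way.

Let $J$ bound the number of types of either kind, and also the number of connected state graphs with at most $K$ objects and degree at most $\Delta$. We can take $J=2^{O(K\log(K+1))}$.

**Definition 7 (Census).** A *census* $(p,p')$ assigns a nonnegative integer to each type of present piece and each type of future piece. It is *balanced* if:

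- **(B1)** every type of block occurs equally often in the present pieces and in the future pieces;
- **(B2)** every unflagged slot occurs in the present pieces as often as its reverse.

Counting the pieces of a move gives a balanced census. The converse also holds.

**Lemma 2 (Gluing).** *Every nonzero balanced census is the census of an applicable move. Such a move can be built in time polynomial in its number of objects.*

*Proof.* Let $X$ be the disjoint union of the present pieces and $X'$ that of the future pieces. Both are partitioned into blocks. By (B1), some bijection $X'\to X$ maps each block isomorphically onto a block and preserves cards. Use it to transport the edges of $X'$ to $X$.

An edge with both flags lies in a block, so its image is already an edge of $X$. Thus every flagged slot is now filled exactly once. By (B2), we can match the remaining slots with their reverses.

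The slots of a card lead to distinct colors other than its own, so we have created neither loops nor parallel edges. Read the labels, links and action atoms off the cards. Every object then has the view on its card. These views are permitted, so the state is legal and the move is applicable. ∎

### 4.2 Computing the Value Function

**Theorem 2.** *If $\rho<1$, the optimal value and an optimal action of any legal state with $n$ objects are computable in time polynomial in $n$.*

*Proof.* By Lemma 1, $K$ and $J$ are constant, and we may take for $F$ all links and for $F'$ the whole support.

For each global part, enumerate the at most $(n+1)^{2J}$ censuses with $n$ objects. The cards of a census determine $\theta$. Keep the census if it is balanced, its $F$-flags mark exactly the links, and its $F'$-flags mark exactly the slots with positive link probability under $\theta$. Every applicable move has a kept census. By Lemma 2, every kept census belongs to an applicable move.

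The present pieces determine the reward and the isomorphism class of the state. The successor graph is the disjoint union of the independent outcomes of the future pieces. The law of its component histogram is therefore a convolution of at most $n$ known laws. Each intermediate table has at most $(n+1)^J$ entries of polynomial bit length.

We obtain an MDP of polynomial size, with global values and histograms as states and kept censuses as actions. It has the same Bellman equations as the ground MDP, and we solve it by linear programming. To act in $s$, glue an optimal census and transport the action to $s$ by matching isomorphic components. ∎

## 5 Approximate Planning in Small Worlds

For $\rho=1$, histograms of components no longer have bounded dimension. We show that a balanced census can instead be scaled down and rounded, which turns an action in a large world into an action in a small one.

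Throughout this section, $\rho\le1$, the parameters $\delta,K,J$ are as above, and

$$\eta(n)=\delta+JK/\sqrt n .$$

### 5.1 Comparing Worlds of Different Sizes

Consider two graphs, or two moves, where the objects of one are a subset of the objects of the other. They are *$\beta$-close* if at most a fraction $\beta$ of the objects of the larger one are missing from the smaller one or differ in a label, an incident link, or an incident action atom.

**Definition 8 (Distance).** The *distance* $d(s,t)$ is the infimum of all $\beta$ for which some multiples $ms$ and $m't$ have equally many objects and are $\beta$-close after renaming objects.

Passing to common multiples shows that $d$ satisfies the triangle inequality. Clearly $d(s,ms)=0$. If $s$ and $t$ are $\beta$-close, then $d(s,t)\le\beta$: in a common multiple, place one copy of the smaller graph on each copy of the larger, and match the remaining objects arbitrarily.

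**Lemma 3 (Stability).**

1. *Suppose a move has $n$ objects, each with at most $2\Delta$ partners, and at most $\beta n$ of its views are not permitted. Deleting action atoms yields an $O(\beta)$-close applicable move. We call this* repairing *the move.*
2. *Two $\beta$-close applicable moves with the same global part have frequencies within $O(\beta)$. Their successor graphs can be coupled to be $\beta'$-close, for a random $\beta'$ with $\mathbb E\beta'=O(\beta)$.*
3. *There is a constant $C_1\ge1$ such that $|V_T(s)-V_T(t)|\le C_1^T\beta$ for all $\beta$-close legal states with the same objects and global value.*

The proof is in Appendix A.2.

Call two applicable moves with the same global part *$\beta$-similar* if their frequencies are within $\beta$ and their successor graphs can be coupled at expected distance at most $\beta$. Composing couplings shows that similarity errors add up.

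**Lemma 4 (Transfer).** *Let $s$ be a legal state with $n$ objects, and let $m\ge1$.*

1. *For every action $a$ applicable in $s$, the moves $(s,a)$ and $(ms,ma)$ are $O(\eta(n))$-similar.*
2. *For every action $a$ applicable in $ms$, some action $b$ applicable in $s$ makes $(ms,a)$ and $(s,b)$ $O(\eta(n))$-similar.*

*Proof Sketch.* The full proof is in Appendix A.3. Future pieces evolve independently, so their proportions nearly determine the successor. For the second claim, we divide the census by $m$, round down, glue as far as possible, and repair the rest. ∎

**Theorem 3.** *Let $\rho\le1$. There is a constant $C$ such that, for all $T$ and all legal states $s,t$ with the same global value and at least $n$ objects each,*

$$|V^*(s)-V^*(t)|\le\gamma^T+C^T\bigl(d(s,t)+\eta(n)\bigr).$$

*Hence $N(\varepsilon)\le\mathrm{poly}(1/\varepsilon)$ for $\rho<1$, and $N(\varepsilon)\le2^{\mathrm{poly}(1/\varepsilon)}$ for $\rho=1$.*

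*Proof.* Let $e_T$ be the supremum of $|V_T(ms)-V_T(s)|$ over all $m$ and all legal $s$ with at least $n$ objects. Applying Lemma 3(3) to common multiples gives

$$|V_T(s)-V_T(t)|\le2e_T+C_1^T\,d(s,t).\tag{1}$$

Take two $\beta$-similar moves with at least $n$ objects each. Their rewards differ by at most $L\beta$. Their next global values can be coupled to disagree with probability at most $L\beta$. By (1), their values under $Q_{T+1}$ differ by at most $2e_T+(C_1^T+2L)\beta$.

The two directions of Lemma 4 now give

$$e_{T+1}\le2e_T+O\bigl(C_1^T\eta(n)\bigr).$$

Since $e_0=0$, the right-hand side of (1) is at most $C^T(d(s,t)+\eta(n))$ for a suitable $C$. Passing from $V_T$ to $V^*$ costs at most $\gamma^T$.

For the cutoff, choose the least $T$ with $\gamma^T\le\varepsilon/2$, so that $C^T\le\mathrm{poly}(1/\varepsilon)$. We need $\eta(n)\le\varepsilon/(2C^T)$. For $\rho<1$, we have $\eta(n)=O(n^{-1/2})$. For $\rho=1$, we take $\delta=\varepsilon/(4C^T)$, which gives $JK\le2^{\mathrm{poly}(1/\varepsilon)}$. ∎

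### 5.2 Computing the Policy

The approximate planner tiles the current state with copies of one small world and acts in each copy as that world prescribes.

**Theorem 4.** *Let $\rho\le1$ and $\varepsilon>0$. There is an $N$ such that the exact solutions of all worlds with fewer than $2N$ objects yield, for every number $n$ of objects, the value within $\varepsilon$ and an $\varepsilon$-optimal stationary policy. For fixed $\varepsilon$, each value and action takes time linear in $n$.*

*For $\rho<1$, both $N$ and the preprocessing time are $\mathrm{poly}(1/\varepsilon)$. For $\rho=1$, we have $N\le2^{\mathrm{poly}(1/\varepsilon)}$ and preprocessing time $2^{\mathrm{poly}(N)}$.*

*Proof.* Solve the small worlds by Theorem 2 if $\rho<1$, and by the ground linear program otherwise. We will choose $N\ge2JK$. In a state $s$ with $n\ge2N$ objects, put $m=\lfloor n/N\rfloor$ and proceed as follows.

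1. Split $s$ by Lemma 1 and count its components of each type.
2. Divide the counts by $m$ and round down. Let $t$ be the state with these components and the global value of $s$.
3. Look up $V^*(t)$ and an optimal action $b$ in $t$.
4. Embed $mt$ in $s$, apply $mb$ there, and repair. Return $V^*(t)$ and the resulting action $a$.

All steps take linear time. The state $t$ has at least $N/2$ and fewer than $2N$ objects, and $mt$ is $(2\delta+JK/N)$-close to $s$. In particular, $d(s,t)=O(\eta(N))$.

By Lemma 3, the moves $(s,a)$ and $(mt,mb)$ are $O(\eta(N))$-similar. By Lemma 4(1), so are $(s,a)$ and $(t,b)$. Applying Theorem 3 to $s,t$ and to the successors of these two moves gives

$$|V^*(s)-V^*(t)|+|Q^*(s,a)-Q^*(t,b)|\le2\gamma^T+O\bigl(C^T\eta(N)\bigr).$$

Choose $T$, $\delta$ and $N$ as in the proof of Theorem 3 to make this at most $(1-\gamma)\varepsilon$. Since $Q^*(t,b)=V^*(t)$, we get $Q^*(s,a)\ge V^*(s)-(1-\gamma)\varepsilon$ in every state. ∎

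## 6 Complexity Analysis Beyond the Thresholds

We now show that the thresholds are sharp for every schema. All models in this section use $\gamma=1/2$. Labels and links stay unchanged unless we say otherwise.

### 6.1 At Least One Link per Object

For $\rho\ge1$, fix a legal cycle of length $\ell\ge3$. Let the label of an object contain a *position* in $\mathbb Z_\ell$, which determines its sort as on the cycle. A *tower* is a path with consecutive positions and the link types of the cycle. Towers of every length are legal, and an object can tell its predecessor from its successor.

**Theorem 5.** *For every schema with $\rho\ge1$, there is a model for which deciding $V^*(s)\ge v$ is EXPTIME-complete.*

*Proof.* The ground linear program gives membership. For hardness, take an alternating linear-space machine for an EXPTIME-complete language [5]. We may assume that it has two choices per step, starts in an existential state, and halts on every branch.

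Store its configuration on a tower, with one cell per object. The next label of a cell is a function of its view and the choice. At an existential step, the choice is the global action. At a universal step, it is the global value, which is a fresh fair coin in every step. Halting configurations persist.

The reward is one minus the fraction of objects that hold a rejecting head. Thus $V^*(s)=1$ exactly if some policy avoids rejection for all coin sequences, that is, if the machine accepts. ∎

By the time hierarchy theorem, no representation makes exact planning polynomial for this model. This includes the histograms over pairs that Foreplan uses for binary PRVs [15].

**Theorem 6.** *For every schema with $\rho\ge1$, some model has $N(\varepsilon)\ge2^{\Omega(\varepsilon^{-1/4})}$.*

*Proof Sketch.* The full proof is in Appendix A.4. The towers store the words of an error-correcting code. The planner pairs up towers and is paid when a pair agrees at a random address. In $2s$, every tower has a twin. In $s$, no tower has one, although $s$ is exponentially large. ∎

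### 6.2 More Than One Link per Object

For $\rho>1$, let $B$ be a legal graph consisting of a spanning tree and $r$ oriented extra links. Permutations $\sigma_1,\dots,\sigma_r$ of $\{1,\dots,m\}$ define a *cover* of $B$ with objects $(v,i)$:

- a tree link $uv$ gives the links from $(u,i)$ to $(v,i)$;
- the $j$-th extra link $uv$ gives the links from $(u,i)$ to $(v,i\sigma_j)$.

Covers have the same stars as $B$, so they are legal. The label of $(v,i)$ contains its position $v$. We write $|B|$ for the number of objects of $B$.

**Theorem 7.** *For every schema with $\rho>1$, there are a model and an $\varepsilon>0$ for which approximating $V^*(s)$ within $\varepsilon$ is NP-hard.*

*Proof.* For some $\alpha>0$, it is NP-hard to approximate the maximum cut size of a cubic graph on $m$ vertices within $\alpha m$ [1]. Greedily split the edges of such a graph into five matchings. Read them as involutions, and let $s$ be the resulting cover with $r=5$.

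The state never changes. A unary action atom colors each object $0$ or $1$. Let $X$ count the bichromatic extra links and $Y$ the bichromatic tree links. The reward is $\frac12+(X-10Y)/(10\Delta n)$.

A copy of the tree meets at most ten extra links, so making it monochromatic never lowers the reward. When all copies are monochromatic, $X$ is twice the size of the corresponding cut. Hence $V^*(s)=\frac12+\mathrm{maxcut}/(5\Delta|B|m)$. ∎

**Theorem 8.** *For every schema with $\rho>1$, there are a model and a state $s_0$ without links such that $\lim_mV^*(ms_0)$ exists and is not computable. The cutoff of this model has no computable bound.*

*Proof Sketch.* The full proof is in Appendix A.5. The planner builds a cover and thereby chooses permutations. Views cannot reveal whether a walk is closed, but a random bit sent along the walk can. The model uses this to run all subgroup tests of [3] in turn. ∎

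## 7 Conclusion

For capacitated rfMDPs, the number of links per object determines how far lifting reaches. Below one, counting gives exact polynomial-time planning. At one, small worlds give near-optimal policies for all large worlds. Above one, even the limiting value can be uncomputable. The actions may connect objects in any pattern of bounded degree without affecting this classification.

The exponents in our bounds depend on the model and can be large, and we make no claim about practical running times. Unbounded capacities, population-wide budgets, and relations of higher arity are outside our model and remain open.

## A Omitted Details

### A.1 Proof of Lemma 1

**Claim 1.** Take a variable $z_{\sigma,v}\ge0$ for each sort $\sigma$ and allowed star $v$. Maximize $\frac12\sum z_{\sigma,v}\sum_\lambda v(\lambda)$ subject to

$$\sum z_{\sigma,v}=1,\qquad\sum z_{\sigma,v}\,v(\lambda)=\sum z_{\sigma,v}\,v(\bar\lambda)\quad\text{for all }\lambda.$$

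The star frequencies of a legal graph are feasible, and their objective is its ratio of links to objects.

Conversely, scale a rational optimum to even integers and create that many objects with each star. Match half-links of type $\lambda$ with half-links of type $\bar\lambda$. This gives a multigraph, whose edge set $E$ we orient arbitrarily.

Replace each object $u$ by the objects $(u,z)$ with $z\in\mathbb Z_3^E$. For an edge $e$ from $u$ to $v$, link $(u,z)$ to $(v,z+\mathbf 1_e)$. Stars are preserved. The difference $\pm\mathbf 1_e$ is nonzero and determines both $e$ and its direction, so the new graph is simple. It attains the optimum.

**Claim 2.** A component with $k$ objects is legal and has at least $k-1$ links. For $\rho<1$, this gives $k\le1/(1-\rho)$.

For $\rho=1$, each component has at most one cycle. Put $k=\lceil2/\delta\rceil$. Break the cycle in every component with more than $k$ objects, which costs at most $n/k$ links. Root the resulting trees, and repeatedly detach a minimal rooted subtree with at least $k$ objects. Such a subtree has at most $1+\Delta(k-1)\le K$ objects, and at most $n/k$ links are cut in this way. One bottom-up pass suffices.

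**Claim 3.** A graph with at least as many links as objects contains a cycle. For $\rho>1$, some connected legal graph has more links than objects. Take an $m$-fold cover of it, as in Section 6.2, in which $\sigma_1$ is an $m$-cycle. This cover is connected, and its links exceed its objects by at least $m$. Take $m\ge r$ and delete the surplus links outside a spanning tree. ∎

### A.2 Proof of Lemma 3

**Claim 1.** Let $D$ be the set of objects whose views are not permitted. Delete every action atom that involves an object in $D$ or an object linked to one in $D$. The views in $D$ now contain no action atoms, and all other views only lose atoms. Hence all views are permitted. Only $O(|D|)$ objects change.

**Claim 2.** Let the larger move have $n$ objects. Let $D$ consist of its missing or differing objects together with their partners, so $|D|\le(\Delta+1)\beta n$. Objects outside $D$ have the same partners and views in both moves. The frequencies are therefore within $(\Delta+1)\beta$.

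Couple each next label and each next link optimally, and independently of the others. An object outside $D$ has one label and at most $\Delta$ potential links. Each of these disagrees with probability at most $L(\Delta+1)\beta$. Thus $\mathbb E\beta'=O(\beta)$.

**Claim 3.** We use induction on $T$, with $T=0$ trivial. Take an action that is optimal for $V_{T+1}(s)$ and apply it to $t$. Each object then has at most $2\Delta$ partners, and at most $(\Delta+1)\beta n$ views change. Repairing gives an applicable move in $t$ that is $O(\beta)$-close to the original move.

By Claim 2, the rewards and the laws of the next global value differ by $O(\beta)$. Claim 2 and the induction hypothesis then give

$$V_{T+1}(t)\ge V_{T+1}(s)-O(\beta)-C_1^T\,O(\beta).$$

Choose $C_1$ large enough and exchange the roles of $s$ and $t$. ∎

### A.3 Proof of Lemma 4

**Concentration.** Let $H$ be a graph whose components have at most $K$ objects. Let $\mu(H)$ be the law of the isomorphism type of the component that contains a uniformly random object. Matching equal components in a common multiple gives

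$$d(H,\tilde H)\le\|\mu(H)-\mu(\tilde H)\|.$$

Now let $H$ be a disjoint union of future pieces with $h$ objects, and fix a global part and a frequency $\theta$. Let $H^\theta$ be the random graph obtained by drawing a next label for every card and a next link for every edge of $H$, using the laws at $\theta$.

The vector $\mu(H^\theta)$ is a sum of independent contributions, one per piece. A piece with $k$ objects contributes a nonnegative vector of mass $k/h$. The variances of the at most $J$ coordinates therefore sum to at most $K/h$. By Cauchy–Schwarz,

$$\mathbb E\|\mu(H^\theta)-\mathbb E\mu(H^\theta)\|\le\tfrac12\sqrt{JK/h}.$$

Moreover, $\mathbb E\mu(H^\theta)$ is the image of $\mu(H)$ under a Markov kernel that does not depend on $H$. If $H$ and $\tilde H$ have at least $n/2$ objects each, it follows that, under any coupling,

$$\mathbb E\,d(H^\theta,\tilde H^\theta)\le\|\mu(H)-\mu(\tilde H)\|+\sqrt{2JK/n}.\tag{2}$$

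**Claim 1.** Both moves have the same frequency $\theta$. Split the support of $(s,a)$ by Lemma 1 to obtain $F'$, take $F=\emptyset$, and let $H$ be the union of the future pieces. Ignoring the omitted support pairs, we couple the two successor graphs to be $2\delta$-close to $H^\theta$ and $(mH)^\theta$, respectively. Now apply (2).

**Claim 2.** Let $\omega=(ms,a)$ and $\theta=\theta(\omega)$, and put $\beta=\delta+J^2K^2/n$. We may assume $JK(JK+1)\le n/2$, because otherwise $\eta(n)\ge1/2$ and there is nothing to prove. In particular, $\beta\le\eta(n)$.

Split $s$ by Lemma 1, and let $F_0$ be the links that remain. Let $F$ consist of the $m$ copies of $F_0$. Split the support of $\omega$ to obtain $F'$. Let $(p,p')$ be the census of $\omega$ and $H$ the union of its future pieces. The successor graph of $\omega$ can be coupled to be $2\delta$-close to $H^\theta$.

Call a slot *cut* if it shows a link but has no $F$-flag. Call it *omitted* if it has positive link probability under $\theta$ but no $F'$-flag. At most $4\delta mn$ cards of $\omega$ have a slot of either kind.

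*Step 1: placing present pieces.* For every type $P$, put the cards of $P$ on $\lfloor p_P/m\rfloor$ components of $(s,F_0)$ that have the underlying state graph of $P$. Enough components exist, because the counts $p_P$ over any one underlying graph sum to $m$ times its multiplicity in $(s,F_0)$.

Rounding loses less than one piece per type. So if a type of block, card or slot occurs $z$ times in $\omega$, it is now present between $z/m-JK$ and $z/m$ times.

*Step 2: assembling future pieces.* For every type $P'$, request $\max\{0,\lfloor p'_{P'}/m\rfloor-JK\}$ copies. Consider a block type that occurs $z$ times in $\omega$. By (B1), the demand for it is either zero or at most $z/m-JK$. We can therefore map all requested pieces onto distinct placed blocks, as in Lemma 2.

Let $\tilde H$ be the union of these pieces and $U$ its set of objects. Then $|U|\ge n-JK(JK+1)\ge n/2$. No type occurs in $\tilde H$ more than $1/m$ times as often as in $H$. Hence

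$$\|\mu(H)-\mu(\tilde H)\|\le1-|U|/n=O(\beta).\tag{3}$$

*Step 3: filling the other slots.* Match the unflagged slots without a link to their reverses, as far as possible. By (B2) and Step 1, at most $JK$ slots of each type remain. The number of slot types is constant.

*Step 4: defining the action.* Use the global action of $a$, and read the unary atoms off the cards. Read the binary atoms off the slots filled in Steps 1 to 3, skipping cut slots. Apply this action to $s$. Every object has at most $2\Delta$ partners.

Call an object *bad* if it lies outside $U$, is an end of a link of $s$ outside $F_0$, has a cut or omitted slot, or has a slot left over in Step 3. There are $O(\beta n)$ bad objects.

For any other object, its links fill exactly its $F$-flagged slots. Each of its other slots shows no link and is filled by one new partner. All these partners are distinct, because their colors are distinct. So the object has the permitted view on its card.

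Repair the move, and call the resulting action $b$. Call an object *faithful* if it is not bad and the repair leaves its view unchanged. All but $O(\beta n)$ objects are faithful.

*Step 5: comparing the moves.* By Step 1, at most $n\theta(v)$ faithful objects have any given view $v$. Thus $\|\theta(s,b)-\theta\|=O(\beta)$.

Couple the successor of $(s,b)$ with $\tilde H^\theta$ variable by variable. At a faithful object, the label and the links along $\tilde H$ each disagree with probability $O(\beta)$. Its other pairs have link probability zero under $\theta$, and hence $O(\beta)$ under $\theta(s,b)$. The expected distance between the two graphs is therefore $O(\beta)$. Together with (2) and (3), this proves the claim. ∎

### A.4 Proof of Theorem 6

**States.** Fix $k\ge1$. By Hoeffding's inequality, a Hamming ball of relative radius $1/4$ covers at most a fraction $\exp(-2^k/8)$ of $\{0,1\}^{2^k}$. A greedy choice thus gives a code $\mathcal C$ with at least $\exp(2^k/8)$ words, any two of which differ at a quarter or more of the addresses $u\in\{0,1\}^k$.

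The tower of a word $w$ has one segment for each address $u$. The segment consists of $k$ address objects holding $u_1,\dots,u_k$, followed by a data object holding $w_u$. The first object of each segment carries a token.

The tower starts at position $1$ and is padded to end at position $0$, and its two ends are marked. Its length is $h\le(k+1)2^k+\ell$. Let $s$ contain one tower per word, so it has $n=|\mathcal C|h$ objects.

**Model.** The model does not depend on $k$. The global value marks time $0$ and is a fresh fair coin afterwards. In every step, a unary action atom colors each object $0$ or $1$.

At time $0$, the planner may propose *joins* from last objects to first objects of towers. Each object may take part in at most one proposal, and only if the added link keeps its star allowed. A proposal creates the link if the last object has color $0$ and the first object has color $1$.

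From time $1$ on, a token on an address object advances if the object's bit equals the coin. Every other token vanishes. So data objects hold tokens only at time $k+1$. At that time, each tower has exactly one token, at a common, uniformly random address $u$.

An *error* is a bichromatic link inside a tower, or a token-holding data object whose color differs from its bit. Let $E$, $A$ and $f$ be the numbers of errors, of monochromatic joins, and of token-holding data objects, each divided by the number of objects. The reward is $\frac12-E/4$ at time $0$ and $\frac12+f(A-E)/8$ afterwards. We truncate it to $[0,1]$, which has no effect in the states below.

**Values.** Put $c=2^{-(k+2)}/(8h)$. Starting from $s$, each monochromatic join at time $k+1$ adds $c/n$ to the value, and each error at that time subtracts $c/n$.

A tower that is joined at both ends has an error at time $0$, which costs $1/(8n)\ge2c/n$. This pays for ignoring its at most two joins. The remaining joins form a matching between distinct towers.

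Such a join, net of the errors in its two towers, earns at most $c/n$ if the two words agree at $u$, and at most $0$ otherwise. The matching is chosen before $u$ is drawn. Hence

$$V^*(s)\le\frac12+\frac34\cdot\frac{|\mathcal C|}{2}\cdot\frac cn=\frac12+\frac{3c}{8h}.$$

In $2s$, color one copy $0$ and the other $1$, and join each tower to its twin. At time $k+1$, color both twins $w_u$. No errors occur, so $V^*(2s)\ge\frac12+c/(2h)$.

The gap is at least $c/(8h)$, which exceeds $2^{-4k}$ for large $k$. Therefore $N(\varepsilon)>\exp(2^k/8)$ whenever $k$ is large and $\varepsilon\le2^{-4k}$. Taking the largest such $k$ proves the theorem. ∎

### A.5 Proof of Theorem 8

A *test* of rank $k$ consists of a finite set $W$ of words in the free group on $k$ generators and a function $f:2^W\to[0,1]\cap\mathbb Q$. Given $k$ permutations of a finite set, a point $x$ has *score* $f(\{w\in W:xw=x\})$. The *value* of the test is the supremum of the average score over all nonempty finite sets and all permutations.

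Subgroup tests with rational weights are tests in this sense, and their value is called the sofic value. We use the following result.

**Theorem (Bowen, Chapman, Lubotzky and Vidick [3]; Bowen, Chapman and Vidick [4]).** *No algorithm, given a test and a rational $\varepsilon>0$, computes the value of the test within $\varepsilon$.*

**Rank three suffices.** Take a test of rank $k\ge3$ with generators $g_0,\dots,g_{k-1}$ and value $v$. Introduce generators $a,b,c$, and substitute $g_i=a^iba^{-i}$.

Call $x$ an *anchor* if $c$ fixes $x$ but none of $xa,\dots,xa^{k-1}$. In the new test, $x$ receives its old score if $xu$ is an anchor for the empty word $u$ and for every prefix $u$, in the letters $g_i^{\pm1}$, of a word in $W$. Otherwise it scores $0$. These conditions only ask whether finitely many words fix $x$, so they define a test of rank three. We claim that its value is $v/k$.

Given permutations $\tau_0,\dots,\tau_{k-1}$ of $Y$, act on $Y\times\mathbb Z_k$ by

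$$(y,j)a=(y,j+1),\qquad(y,j)b=(y\tau_j,j).$$

Let $c$ fix layer $0$ and cyclically permute the other layers. The anchors form layer $0$, on which $g_i$ acts as $\tau_i$. So the new value is at least $v/k$.

Conversely, take any three permutations of a set $X$, with set of anchors $Z$. The points $za^j$ for $z\in Z$ and $0\le j<k$ are distinct, so $|Z|\le|X|/k$. The first-return maps of the $g_i$ are permutations of $Z$. They and their inverses agree with $g_i^{\pm1}$ on every step from an anchor to an anchor. Hence every point with positive new score has the same old score under these permutations of $Z$. The total score is thus at most $v|Z|\le v|X|/k$, which proves the claim.

**Instructions.** Take $B$ with $r=3$, and choose a root in $B$. Let $s_0$ have one object per position in $B$ and no links. Each object has a fixed finite memory, which includes a token in $\{0,1,\bot\}$. The global value determines one of the following instructions.

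- *Build.* All links are replaced by those that the planner proposes. A proposal must follow a link of $B$, and each object may have at most one proposed partner at each adjacent position.
- *Move from $u$ to $v$*, for a link $uv$ of $B$. Each object at position $v$ copies the token of its neighbor at position $u$. It takes $\bot$ if it does not have exactly one such neighbor.
- *Compute $\varphi$.* Each object applies the function $\varphi$ to its memory and a fresh private fair bit.
- *Pay.* The reward is the fraction of all objects that are at the root and *accept*.
- *Wait.* Nothing happens.

There are finitely many instructions. Only *Pay* gives reward, and proposals have an effect only under *Build*.

**Running a test.** Fix a test $(W,f)$ of rank three and a precision $2^{-j}$. A *phase* resets the memory and issues *Build*.

Suppose first that the planner builds all possible links. Up to renaming, the state is then a cover of $B$, and every triple of permutations can be obtained. Each word $w$ corresponds to a closed walk from the root of $B$.

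In a *trial* for $w$, every root object draws a bit, stores it, and sends a copy along this walk. It then compares the arriving token with the stored bit. If $xw=x$, the two agree. Otherwise the token comes from another object, and they disagree with probability $1/2$. Repeated trials thus decide whether $xw=x$ with any desired error, using constant memory.

The phase goes through all sets $A\subseteq W$. For each $A$, it tests the words of $W$ one after another and maintains a flag that says whether the outcomes match $A$.

It also generates a bit whose probability is a dyadic approximation $0.b_1\dots b_q$ of $f(A)$. For this, start from $0$ and read the digits backwards. Take the OR with a fair bit at each digit $1$, and the AND with a fair bit at each digit $0$.

An object accepts if the flag and this bit are both set for some $A$, and it has never received $\bot$ at the end of a walk in this phase. The phase ends with *Pay*.

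The required memory does not depend on the test. With enough trials and digits, the acceptance probability of $x$ is within $2^{-j}$ of its score. It depends only on which words of $W$ fix $x$.

Building fewer links does not help. All positions have $m$ objects, so any partial cover extends to a cover. Under the same random bits, an object that never receives $\bot$ behaves identically in the extension.

**The ideal model.** Enumerate all pairs of a rank-three test and a precision, and concatenate their phases. This gives a computable sequence of instructions. Suppose for now that the global value follows this sequence, with a computable pattern of *Wait* steps inserted.

Let $u_i(m)$ be the largest expected fraction of accepting root objects in phase $i$, over all covers with $m$ sheets. This is a computable rational number. The reward of a phase depends only on its own *Build* action and on fresh random bits. So the optimal value from $ms_0$ is

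$$\sum_ic_i\,u_i(m),\qquad c_i=(1-\gamma)\gamma^{t_i}/|B|,$$

where $t_i$ is the time of the $i$-th *Pay*.

Disjoint unions show that $m\,u_i(m)$ is superadditive in $m$. By Fekete's lemma, $u_i(m)$ converges to $u_i=\sup_mu_i(m)$. This number is the value of the $i$-th test up to the $i$-th precision. By dominated convergence, the ideal values converge to $v_\infty=\sum_ic_iu_i$.

The computable numbers $v_q=\sum_{i\le q}c_i\max_{m\le q}u_i(m)$ increase to $v_\infty$. Suppose $v_\infty$ were computable. Given $i$ and $\varepsilon$, we could search for a $q\ge i$ with $v_\infty-v_q<c_i\varepsilon$. Then $\max_{m\le q}u_i(m)$ would be within $\varepsilon$ of $u_i$. This would approximate the value of every test, contradicting the cited theorem.

**Generating the instructions.** It remains to produce the instruction sequence with finitely many global values. Some counter machine, started with empty counters, outputs this sequence with *Wait* steps in between [17]. Let the global value be its control state.

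We encode a counter value $z$ by the number $2^{-z}$, in the spirit of piecewise linear simulations of machines [12]. Each object gets one additional bit per counter, initially $1$. Let $p$ be the frequency of that bit.

- An increment redraws the bit of every object with probability $p/2$ of being $1$.
- A decrement, used only on positive counters, redraws it with probability $\min\{1,2p\}$.
- A zero test takes the zero branch with probability $\max\{0,2p-1\}$.

These functions are Lipschitz, so we obtain a single model in the sense of Definition 4.

The planner has no influence on these bits or on the control state. By induction and the law of large numbers, at every fixed time each frequency converges in probability to its intended value $2^{-z}$ as $m\to\infty$. For every $T$, the probability that the control state deviates from the intended run within $T$ steps therefore tends to $0$, uniformly over policies.

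Until it deviates, the model can be coupled with the ideal one, in which the counter bits are irrelevant independent noise. The two optimal values differ by at most the deviation probability plus $\gamma^T$. Hence $V^*(ms_0)\to v_\infty$.

Finally, suppose that the cutoff had a computable bound. Given $\varepsilon$, we could choose $m$ with $m|B|\ge N(\varepsilon)$. Then $V^*(qms_0)$ would be within $\varepsilon$ of the computable number $V^*(ms_0)$ for all $q$, and so would $v_\infty$. This contradicts the uncomputability of $v_\infty$. ∎
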